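\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,tcolorbox,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp exponents for hyperplane tessellations of $\ell_p$, $1\le p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent About $\delta^{-2}\log N$ randomly shifted gaussian hyperplanes encode the Euclidean distances among $N$ points of the unit ball with additive error $\delta$. We show that the exponent $2$ is lost in every $\ell_p$ with $1\le p<2$, and we determine what replaces it. For fixed $1<p<2$, small $\delta$ and $N\geq\delta^{-C}$, the worst-case number of hyperplanes has exact order $\delta^{-2-1/p}\log N$, even if they may depend on the points. In dimension $n\geq\delta^{-4}$, the answer for the whole unit ball is $\delta^{-2-1/p}n$, up to powers of $\log(1/\delta)$. For arbitrary maps into the Hamming cube, $1\le p<2$, and $N$ large in terms of $p$ and $\delta$, the optimal number of bits is $\delta^{-2-1/(2p-1)}\log N$, again up to powers of $\log(1/\delta)$.
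\end{abstract}

\section{Introduction}

This article asks how many hyperplanes are needed if the distance between two points is to be read off from the number of hyperplanes that lie between them. Distances are measured in the $\ell_p$ norm, whose unit ball in $\R^n$ is $B_p^n$. We write $d_H$ for the Hamming distance, apply $\sign$ coordinatewise, and set $\sign(0)=1$.

\begin{Definition}\label{def:emb}
A map $f:T\to\{-1,1\}^m$ is a \emph{$\delta$-embedding} of $T\subset\ell_p^n$ with \emph{scale} $\kappa>0$ if
$$
\Big|\frac{\kappa}{m}d_H(f(x),f(y))-\|x-y\|_p\Big|\le\delta\qquad\text{for all }x,y\in T.
$$
It is a \emph{$\delta$-tessellation} by $m$ hyperplanes if, in addition, $f(x)=\sign(Ax+\tau)$ for some $A\in\R^{m\times n}$ and $\tau\in\R^m$.
\end{Definition}

Uniform tessellations were introduced by Plan and Vershynin \cite{PV}. Our starting point is the work of Dirksen, Mendelson and Stollenwerk on the case $p=2$. For finite sets, their Theorem~1.7 gives the following.

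\begin{Theorem}\label{thm:DMS}\cite{DMS}
Let $T\subset B_2^n$ have $N\geq2$ points and let $0<\delta<1/2$. Take $A$ standard gaussian and $\tau$ independent and uniform in $[-\lambda,\lambda]^m$, with $\lambda=C\sqrt{\log(1/\delta)}$. If $m\geq C\lambda^2\delta^{-2}\log N$, then $\sign(Ax+\tau)$ is a $\delta$-tessellation of $T$ with probability at least $1-2\exp(-c\delta^2m/\lambda^2)$.
\end{Theorem}

Their theorem also tessellates $B_2^n$ with $\delta^{-2}n$ hyperplanes, up to logarithms. For general sets it contains a second term, of order $\delta^{-3}$, which involves a local gaussian width. They prove that neither term can be improved in general beyond logarithmic factors; see \cite{DS} for the sphere.

It is natural to try to remove the assumption $p=2$. The generic result behind Theorem~\ref{thm:DMS}, \cite[Theorem 2.1]{DMS}, only needs a linear map that carries $T$ almost isometrically into $\ell_1^m$ and has well-spread images, and $\ell_p$ embeds isometrically in $L_1$ for every $1\le p\le2$. Nor is information an obstacle. If any decoder is allowed, $O(\delta^{-2}\log N)$ bits per point suffice throughout this range \cite[Section 5]{IW}.

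\begin{Remark}
Nothing can be expected for $p>2$. A finite set that has a $\delta$-embedding for every $\delta>0$ embeds isometrically in $L_1$, and this fails for some finite subsets of $\ell_p$ when $p>2$ (see \cite{DL}).
\end{Remark}

For $p<2$, the closest earlier results concern maps that are not tessellations. The parity sketch of Kushilevitz, Ostrovsky and Rabani \cite{KOR} leads to $O(\delta^{-3}\log N)$ bits when $p=1$. Bartal and Gottlieb \cite{BG} apply a periodic function to $p$-stable projections and preserve a bounded range of distances in dimension $O_{p,\delta}(\log N)$. For $p>1$ and target $\ell_1$, the range of their coordinates is a power of $1/\delta$ with exponent larger than $1/(p-1)$. Eskenazis \cite{Esk} obtains additive dimension reduction in $\ell_p$ under an incompressibility assumption. Stable projections were used for sketching by Indyk \cite{Ind}, and their signs, without shifts, are studied in \cite{LSH}. We know of no earlier lower bound of the form $\delta^{-\alpha}\log N$ with $\alpha>2$.

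\vskip0.3cm
From now on $1\le p<2$ is fixed. The constants $c,C$, and those implicit in $O(\cdot)$ and $\sim$, depend only on $p$. Our first result is a construction. We normalize the symmetric $p$-stable law by $t^p\PP(a>t)\to1$ as $t\to\infty$.

\begin{Theorem}\label{thm:A}
Let $1\le p<2$ and $0<\delta<1/2$. Put $\lambda=C\delta^{-1/p}$ if $p>1$, and $\lambda=C\delta^{-1}\log(1/\delta)$ if $p=1$. Let $A$ have independent symmetric $p$-stable entries. Independently, draw each $\tau_i$ uniformly from $\{-\lambda,\lambda\}$ with probability $1/p$, and uniformly from $[-\lambda,\lambda]$ otherwise. Set $f(x)=\sign(Ax+\tau)$.
\begin{description}
\item[$(a)$] If $T\subset B_p^n$ has $N\geq2$ points and $m\geq C\lambda\delta^{-2}\log N$, then $f$ is a $\delta$-tessellation of $T$ with probability at least $1-2\exp(-c\delta^2m/\lambda)$.
\item[$(b)$] If $m\geq C\lambda\delta^{-2}n\log\lambda$, then $f$ is a $\delta$-tessellation of $B_p^n$ with probability at least $0.9$.
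\end{description}
\end{Theorem}

The atoms at $\pm\lambda$ matter. With the uniform shifts of Theorem~\ref{thm:DMS} and $p>1$, the bias drops below $\delta$ only when $\lambda\geq c\delta^{-1/(p-1)}$ (Remark~\ref{rem:unif}). One might hope that further corrections would bring $\lambda$ down to a logarithm. Our main lower bound shows that no choice of hyperplanes improves the exponent.

\begin{Theorem}\label{thm:B}
Let $1\le p<2$, $0<\delta\le c$ and $N\geq\delta^{-C}$. For some $n$ there is a set $T\subset B_p^n$ with at most $N$ points for which every $\delta$-tessellation uses
$$
m\geq c\,\frac{\log N}{\delta^{2+1/p}}
$$
hyperplanes.
\end{Theorem}

This matches Theorem~\ref{thm:A} up to a constant when $1<p<2$. When $p=1$, a factor $\log(1/\delta)$ remains between the two. For $p>1$ the same exponent governs the ball itself.

\begin{Theorem}\label{thm:C}
Let $1<p<2$, $0<\delta\le c$ and $n\geq\delta^{-4}$. Every $\delta$-tessellation of $B_p^n$ uses at least $\delta^{-2-1/p}n/\log^C(1/\delta)$ hyperplanes.
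\end{Theorem}

Finally, one may give up hyperplanes altogether. This helps when $p>1$, but it does not restore the Euclidean exponent.

\begin{Theorem}\label{thm:D}
Let $1\le p<2$ and $0<\delta\le c$. Every subset of $B_p^n$ with $N\geq2$ points has a $\delta$-embedding with
$$
m\le C\,\frac{\log N}{\delta^{2+1/(2p-1)}}.
$$
Conversely, if $N\geq N_0(p,\delta)$, then for some $n$ there is a set $T\subset B_p^n$ with at most $N$ points for which every $\delta$-embedding satisfies
$$
m\geq\frac{\log N}{\delta^{2+1/(2p-1)}\log^C(1/\delta)}.
$$
\end{Theorem}

\begin{tcolorbox}
For $1\le p<2$, the exponent $2$ in Theorem~\ref{thm:DMS} becomes $2+\frac1p$ for hyperplanes and $2+\frac1{2p-1}$ for arbitrary maps. Neither tends to $2$ as $p\to2$.
\end{tcolorbox}

The obstruction is the scale $\kappa$, which in Theorem~\ref{thm:DMS} is proportional to $\lambda$. It is shown in \cite[Appendix B]{DMS} that $\lambda$ must in general be at least of the order of the radius of $T$. In $\ell_p$ much more is forced. Consider a rectangle of length $1$ and width $\rho$, with its short sides parallel to $e_i$ and its long sides supported on the other coordinates. Its diagonals exceed its long sides by about $\rho^p$, rather than $\rho^2$. To reproduce that excess, many hyperplanes must be almost orthogonal to $e_i$, and different coordinates need different hyperplanes.

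Section~\ref{sec:upper} contains the upper bounds. The argument just described appears in Section~\ref{sec:B}, and Section~\ref{sec:C} treats the ball. In Section~\ref{sec:D} we adapt the argument to arbitrary maps.

\section{Embeddings from cut measures}\label{sec:upper}

A \emph{cut measure} is a finite measure $\mu$ on subsets $S$, called cuts, of a given set (see \cite{DL}). Put
$$
D(x,y)=\mu\{S:\IND_S(x)\neq\IND_S(y)\}.
$$
We call $\mu$ \emph{$\delta$-accurate} on $T$ if $|D(x,y)-\|x-y\|_p|\le\delta$ for all $x,y\in T$. Giving each coordinate of a $\delta$-embedding the weight $\kappa/m$ produces a $\delta$-accurate measure of mass $\kappa$. For a tessellation this is a \emph{half-space measure}, meaning that its cuts have the form $\{\inr{a,\cdot}+\tau\geq0\}$. Sampling goes in the opposite direction.

\begin{Lemma}\label{lem:sample}
Let $0<\delta<1$, and let $\mu$ have mass $\kappa$ and be $\delta/2$-accurate on $T\subset B_p^n$. Let $f$ record membership in $m$ independent cuts with law $\mu/\kappa$.
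\begin{description}
\item[$(a)$] If $|T|=N$, then $f$ is a $\delta$-embedding with probability at least $1-2N^2e^{-c\delta^2m/\kappa}$.
\item[$(b)$] If $\mu$ is a half-space measure, $\kappa\geq6$ and $m\geq C\kappa\delta^{-2}n\log\kappa$, then $f$ is a $\delta$-tessellation with probability at least $0.9$.
\end{description}
\end{Lemma}

\begin{proof}
A random cut separates a given pair with probability at most $q=3/\kappa$. Part $(a)$ follows from Bernstein's inequality and a union bound.

For $(b)$ we use the following consequence of \cite{LLS}. Suppose that a class of events has VC dimension $v$, that all its events have probability at most $q\le1/2$, and that $0<\alpha<1$. Then, with probability at least $0.9$, a sample of size at least $Cv\log(1/q)/(\alpha^2q)$ estimates all their probabilities within $\alpha q$. The events ``$(a,\tau)$ separates $x$ and $y$'' are symmetric differences of two half-spaces of $\R^{n+1}$, so $v\le Cn$. Take $\alpha=\delta/6$.
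\end{proof}

\subsection{The stable case}

Let $a\in\R^n$ have independent symmetric $p$-stable coordinates. Let $q_t(x,y)$ be the probability that exactly one of $\inr{a,x}$ and $\inr{a,y}$ is at least $t$, and put
$$
\Gamma(x,y)=\sum_{j=1}^n\big|\sign(x_j)|x_j|^p-\sign(y_j)|y_j|^p\big|.
$$

\begin{Lemma}\label{lem:tail}
For $x,y\in B_p^n$ and $t\geq2$,
$$
|q_t(x,y)-t^{-p}\Gamma(x,y)|\le
\begin{cases}Ct^{-p-1},&1<p<2,\\ Ct^{-2}\log t,&p=1.\end{cases}
$$
\end{Lemma}

This is a quantitative form of the principle of one large jump. Its proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $p>1$ and $\beta=\E|a_1|$. We have $q_{-t}=q_t$ and
\begin{equation}\label{eq:crofton}
\int_\R q_t(x,y)\,dt=\E|\inr{a,x-y}|=\beta\|x-y\|_p.
\end{equation}
By Lemma~\ref{lem:tail}, both $\int_\lambda^\infty q_t\,dt$ and $\frac{\lambda}{p-1}q_\lambda$ equal $\frac{\lambda^{1-p}}{p-1}\Gamma+O(\lambda^{-p})$. Hence
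$$
\frac1\beta\Big(\int_{-\lambda}^\lambda q_t\,dt+\frac{\lambda}{p-1}(q_\lambda+q_{-\lambda})\Big)=\|x-y\|_p+O(\lambda^{-p}).
$$
The left side is $\kappa=\frac{2p\lambda}{(p-1)\beta}$ times the probability that one of the hyperplanes in the theorem separates $x$ and $y$. For $p=1$, take $\kappa=\lambda$ and note that $\lambda q_\lambda=\|x-y\|_1+O(\lambda^{-1}\log\lambda)$. In both cases the choice of $\lambda$ gives a $\delta/2$-accurate half-space measure of mass $\kappa\sim\lambda$, and Lemma~\ref{lem:sample} applies.
\end{proof}

\begin{Remark}\label{rem:unif}
For $p>1$ and uniform shifts, the separation probability is proportional to $\beta\|x-y\|_p-\frac{2}{p-1}\lambda^{1-p}\Gamma(x,y)+O(\lambda^{-p})$. The pairs $(0,e_1/2)$ and $(e_1/2,e_1)$ are equally far apart but have different values of $\Gamma$. Thus every normalization leaves a bias of order at least $\lambda^{1-p}$ as $\lambda\to\infty$.
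\end{Remark}

\subsection{Merging remote hyperplanes}

If arbitrary cuts are allowed, the hyperplanes with large shifts can be combined by the parity device of \cite{KOR}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:D}]
Let $p>1$ and $\lambda\geq2$. By \eqref{eq:crofton}, the infinite measure $\beta^{-1}\PP(da)\,dt$ on half-spaces reproduces distances exactly. Split it as $\mu_0+\mu_1$, according to whether $|t|\le\lambda$ or $|t|>\lambda$. Then $\mu_0$ has mass $2\lambda/\beta$, and by Lemma~\ref{lem:tail} the distance $D_1$ induced by $\mu_1$ is at most $C\lambda^{1-p}$ on $B_p^n$. For $p=1$, take $\mu_0=0$ and let $\mu_1$ be Lebesgue measure in $t$ on each family $\{x_j\geq t\}$. Distances are again reproduced exactly, and the same bound on $D_1$ holds.

Discard from $\mu_1$ the half-spaces that do not split $T$, so that it becomes finite. Let $S$ be the symmetric difference of all the half-spaces in a Poisson process of intensity $\mu_1/\lambda$. It separates $x$ and $y$ when an odd number of those half-spaces do. Therefore
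$$
\lambda\,\PP(S\text{ separates }x,y)=\frac\lambda2\big(1-e^{-2D_1(x,y)/\lambda}\big)=D_1(x,y)+O(\lambda^{1-2p}).
$$
For $\lambda=C\delta^{-1/(2p-1)}$, the measure $\mu_0+\lambda\cdot\mathrm{law}(S)$ is thus $\delta/2$-accurate and has mass $O(\lambda)$. Apply Lemma~\ref{lem:sample}$(a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{sec:B}

The set $T$ is a union of two pieces. The first forces $\kappa$ to be large, and the second forces $m/\kappa$ to be large.

\subsection{The lower bound on $\kappa$}\label{sec:scale}

\begin{Theorem}\label{thm:scale}
For $0<\delta\le c$ there are $n\le1/\delta$ and a set of at most $C\delta^{-7}$ points in $B_p^n$ on which every $\delta$-accurate half-space measure has mass at least $c\delta^{-1/p}$.
\end{Theorem}

We work in $4B_p^n$, which only affects constants. First we observe that finitely many points control the average of $D$ over any given distribution.

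\begin{Lemma}\label{lem:VC}
For any random pair $(U,V)$ of points in $4B_p^n$, there is a set $T\subset4B_p^n$ with $|T|\le Cn\delta^{-4}$ and the following property. Every half-space measure of mass at most $1/\delta$ that is $\delta$-accurate on $T$ satisfies $|\E D(U,V)-\E\|U-V\|_p|\le3\delta$.
\end{Lemma}

\begin{proof}
To each half-space associate the set of pairs that it separates. This class has VC dimension $O(n)$. For $M$ independent samples and a class of VC dimension $v$, the expected uniform deviation between frequencies and probabilities is at most $C\sqrt{v/M}$ \cite[Section 8.3]{Ver}. Hence some sample of $Cn\delta^{-4}$ pairs estimates every separation probability within $\delta^2$, and $\E\|U-V\|_p$ within $\delta$. Let $T$ consist of the points in those pairs, and integrate with respect to $\mu$.
\end{proof}

Fix a coordinate $i$. Call $x$ \emph{horizontal} if $x_i=0$ and $\|x\|_p\le3$, and write $(x,s)=x+se_i$ for $s\in[0,1]$. Given $0\le s<s'\le1$ and a cut $S$, put $\nabla(x)=\IND_S(x,s')-\IND_S(x,s)$. Since $|u-v|=(u-v)^2$ on $\{0,1\}$, every cut measure satisfies
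\begin{equation}\label{eq:rect}
\begin{split}
2\int\nabla(0)\nabla(x)\,d\mu={}&D((0,s),(x,s'))+D((0,s'),(x,s))\\
&-D((0,s),(x,s))-D((0,s'),(x,s')).
\end{split}
\end{equation}
For lines in the plane this is a classical identity of integral geometry \cite{Amb}. If $D$ is replaced by the true distance and $1\le\|x\|_p\le3$, the right side becomes
\begin{equation}\label{eq:excess}
2\big(\|x\|_p^p+(s'-s)^p\big)^{1/p}-2\|x\|_p\sim(s'-s)^p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
We will choose a large integer $K$ and then a small constant $c_*$, both depending only on $p$. Put
$$
k=\lfloor c_*/\delta\rfloor,\qquad n=k+1,\qquad r=k^{-1/p},\qquad\rho=\frac{r}{8K}.
$$
For each $i$, let $X$ be the horizontal vector whose $k$ coordinates $X_j$, $j\neq i$, are independent and uniform in $[r,2r]$. Then $1\le\|X\|_p\le2$. Apply Lemma~\ref{lem:VC} to the four pairs in \eqref{eq:rect} with $x=X$. Do so for every $i$, every multiple $s$ of $\rho$, and $s'-s\in\{\rho,2K\rho\}$. The union of the resulting sets has at most $C\delta^{-7}$ points. Let $\mu$ be a half-space measure that is $\delta$-accurate on it. We may assume that its mass is at most $1/\delta$. If $c_*$ is small, then $\delta$ is a small multiple of $\rho^p$, and for all these rectangles
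\begin{equation}\label{eq:avg}
\E\int\nabla(0)\nabla(X)\,d\mu\sim(s'-s)^p,
\end{equation}
with constants independent of $K$.

Fix $i$. Half-spaces with $a_i=0$ do not contribute to \eqref{eq:avg}. Any other half-space is bounded by the graph of an affine function $h(x)=h(0)+\inr{b,x}$ of the horizontal variable. The product $\nabla(0)\nabla(x)$ is then the indicator that both $h(0)$ and $h(x)$ lie between $s$ and $s'$, with one endpoint included according to the orientation. Let $\cC$ consist of the half-spaces with $h(0)\in[1/4,1/2]$, and put
$$
F(u)=\int_\cC\PP(|\inr{b,X}|\le u)\,d\mu.
$$
Sum \eqref{eq:avg} over the intervals of length $\rho$ inside $[1/4,1/2]$ to get $F(\rho)\geq c_1\rho^{p-1}$. Two numbers at distance at most $K\rho$ lie in a common half-open interval of length $2K\rho$ that starts at a multiple of $K\rho$. Summing over those intervals gives $F(K\rho)\le C_1(K\rho)^{p-1}$. The constants $c_1,C_1$ do not depend on $K$.

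Call a half-space in $\cC$ \emph{steep} if $|b_j|\geq1/4$ for some $j$. In that case, given the other coordinates of $X$, the variable $\inr{b,X}$ is uniform on an interval of length at least $r/4=2K\rho$. If this interval meets $[-\rho,\rho]$, it covers a part of $[-K\rho,K\rho]$ of length at least $(K-1)\rho$. Thus
$$
\PP(|\inr{b,X}|\le\rho)\le\frac2{K-1}\PP(|\inr{b,X}|\le K\rho).
$$
Steep half-spaces therefore contribute at most $2C_1(K\rho)^{p-1}/(K-1)$ to $F(\rho)$. Since $p<2$, we can choose $K$ so that this is at most $c_1\rho^{p-1}/2$. The remaining half-spaces in $\cC$ then have mass at least $c_1\rho^{p-1}/2$.

Each of them has $0<h(0)<1$ and $h(e_j)>0$ for all $j\neq i$. So it separates $e_i$ from the origin, and does this for no other basis vector. The families obtained for different $i$ are therefore disjoint, and the mass of $\mu$ is at least $ck\rho^{p-1}\geq ck^{1/p}\geq c\delta^{-1/p}$.
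\end{proof}

\subsection{From the scale to the number of bits}

The second piece uses the encoding method of Larsen and Nelson \cite{LN} and of Alon and Klartag \cite{AK}, which also underlies \cite[Section 3]{DMS}. To gain the factor $\kappa$, we count codes according to their entropy.

\begin{Theorem}\label{thm:bits}
Let $0<\delta\le c$ and $N\geq\delta^{-100}$. For some $n$ there is a set of at most $N$ points in $B_p^n$ such that every $\delta$-embedding of it with $m\le N^{1/4}$ satisfies
$$
m\geq\frac{c\kappa}{\log(e\kappa)}\cdot\frac{\log N}{\delta^2}.
$$
For a $\delta$-tessellation, the factor $\log(e\kappa)$ can be omitted.
\end{Theorem}

\begin{proof}
We will choose a large constant $C_1$ and then a small constant $c_0$. Put $d=\lfloor c_0\delta^{-2}\log N\rfloor$. For small $\delta$ we have $4\log N\le d\le N^{1/20}$. By Dvoretzky's theorem, $\ell_2^d$ embeds linearly in some $\ell_p^n$ with distortion $1+\delta$. It therefore suffices to construct the set in $B_2^d$ and to consider Euclidean $3\delta$-embeddings.

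There is a set $V\subset S^{d-1}$ with $|V|\le N^{1/4}$ and
\begin{equation}\label{eq:test}
\max_{v\in V}|\inr{v,u}|\geq C_1\delta\|u\|_2\qquad\text{for all }u\in\R^d.
\end{equation}
Indeed, for a unit vector $u$, a uniform $v$ satisfies $|\inr{v,u}|\geq2C_1\delta$ with probability at least $c\exp(-CC_1^2\delta^2d)\geq cN^{-1/8}$. Take $\lfloor N^{1/4}\rfloor$ independent vectors and use a union bound over a $\delta$-net of size $(3/\delta)^d$.

Let $M=\lfloor N/4\rfloor$ and $z_j=G_j/(4\sqrt d)$ for $j\le M$, where the $G_j$ are independent standard gaussian vectors. With probability at least $1-Me^{-d/2}$, all the $z_j$ have norm at most $1/2$. On that event our set is
$$
\{0\}\cup V\cup(-V)\cup\{z_j,2z_j:j\le M\}.
$$
For an embedding $f$, let $\pi_i$ be the fraction of indices $j$ with $f_i(z_j)\neq f_i(0)$. Define $\pi_i'$ in the same way using $2z_j$. Accuracy implies
\begin{equation}\label{eq:sparse}
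\kappa\geq1,\qquad\sum_i\pi_i\le\frac m\kappa,\qquad\sum_i\pi_i'\le\frac{2m}\kappa.
\end{equation}
Let $\Ent$ denote binary entropy in natural units. We claim that, with probability at least $0.9$, every $3\delta$-embedding with $m\le N^{1/4}$ satisfies
\begin{equation}\label{eq:ent}
\sum_{i=1}^m\Ent(\pi_i)\geq d/4.
\end{equation}

Call the list of values of $f$ at $0$, $\pm V$ and $z_1,\dots,z_M$ its \emph{code}. A pair $\pm v$ determines $\kappa/m$ from the code, up to a factor $1+O(\delta)$. The code thus determines each $\|z_j\pm v\|_2$, and hence each $\inr{z_j,v}$, within $O(\delta)$. By \eqref{eq:test} it confines each $z_j$ to a ball of radius $O(1/C_1)$. For large $C_1$, any such ball has probability at most $e^{-d}$. A fixed code is therefore compatible with $(z_j)$ with probability at most $e^{-dM}$. Since $\binom M{\pi M}\le e^{M\Ent(\pi)}$, the number of codes that violate \eqref{eq:ent} is at most
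$$
\sum_{m\le N^{1/4}}2^{(2|V|+1)m}(M+1)^me^{dM/4}\le e^{dM/2}.
$$
This proves the claim. The function $\pi\log(e/\pi)$ is concave and increasing on $[0,1]$, and it dominates $\Ent(\pi)$. Hence \eqref{eq:sparse} and \eqref{eq:ent} give $d/4\le(m/\kappa)\log(e\kappa)$, which is the first assertion.

A hyperplane separates $z_1$ from $0$ with probability $\PP(g>u)$ for some $u\in[0,\infty]$, where $g$ is a standard gaussian variable. It separates $2z_1$ from $0$ with probability $\PP(g>u/2)$. Moreover,
$$
\Ent(\PP(g>u))\le2\sqrt{\PP(g>u)}\le C\,\PP(g>u/2).
$$
By the VC estimate used in Lemma~\ref{lem:VC}, with probability at least $0.9$ the corresponding frequencies are within $N^{-1/3}$ of these probabilities, for all hyperplanes at once. On that event every tessellation satisfies $\Ent(\pi_i)\le C\pi_i'+CN^{-1/3}\log N$. Summing over $i\le m\le N^{1/4}$ yields $d/4\le Cm/\kappa+C$. As $d$ is large, $m\geq c\kappa d$.
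\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
In a common $\ell_p^n$, take the union of the sets from Theorem~\ref{thm:scale} and from Theorem~\ref{thm:bits}, the latter with $N/2$ in place of $N$. A $\delta$-tessellation of the union has $\kappa\geq c\delta^{-1/p}$. Either $m\geq c\kappa\delta^{-2}\log N$, or $m>(N/2)^{1/4}\geq\delta^{-3}\log N$. Both alternatives give the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}\label{sec:C}

We use a theorem of Alon \cite[Theorem 9.3]{Alon}: if $M$ unit vectors in $\R^d$ have pairwise inner products at most $\alpha$ in absolute value, where $M^{-1/2}\le\alpha<1/2$, then
\begin{equation}\label{eq:alon}
d\geq\frac{c\log M}{\alpha^2\log(1/\alpha)}.
\end{equation}

Consider a $\delta$-tessellation of $B_p^n$. By Theorem~\ref{thm:scale}, $\kappa\geq c\delta^{-1/p}$. A $1/2$-separated subset of $B_p^n$ with $2^n$ points is mapped injectively into a Hamming ball of radius $2m/\kappa$, so $m\geq cn\kappa/\log(e\kappa)$. We may therefore assume that $\kappa\le\delta^{-4}$.

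Put $J=\lceil\log_2(1/\delta)\rceil$, and for $x\in\{-1,1\}^n$ write $\bar x=x/(Jn^{1/p})$. Let $X$ be uniform on $\{-1,1\}^n$. Call a hyperplane $(a,\tau)$ \emph{heavy} if it separates $\bar X$ from $0$ with probability greater than $\delta^5$. By Hoeffding's inequality, a heavy hyperplane satisfies
$$
|\tau|\le\frac{\sqrt{10\log(1/\delta)}}{J}\,n^{-1/p}\|a\|_2\le\tfrac12n^{-1/p}\|a\|_2.
$$
By the Paley--Zygmund inequality, it then separates the unit vector $J\bar X$ from $0$ with probability at least $c$. Hence the number $d$ of heavy hyperplanes is at most $Cm/\kappa$.

Let $g(x)\in\{0,1\}^d$ record which heavy hyperplanes separate $\bar x$ from $0$. Let $R(x)$ be $\kappa/m$ times the number of other hyperplanes that do so. Then $\E R(X)\le\kappa\delta^5\le\delta$, and with $u=\inr{x,y}/n$,
\begin{equation}\label{eq:cube}
\frac\kappa m\|g(x)-g(y)\|_2^2=\frac{2^{1-1/p}}{J}(1-u)^{1/p}+O(\delta+R(x)+R(y)).
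\end{equation}
Since $p>1$, we have $1-(1-u)^{1/p}=\sum_{j\geq1}\omega_ju^j$ with $\omega_j\sim j^{-1-1/p}$ and $\sum_j\omega_j=1$. We obtain almost orthogonal vectors by removing the low degrees from this series.

For $|\theta|\le1$, let $x^\theta$ be the random sign vector with independent coordinates and mean $\theta x$. Put $\theta_l=\cos(\pi l/J)$ and
$$
\Psi(x)=\frac1{2J}\sum_{l=0}^{2J-1}(-1)^l\,\E g(x^{\theta_l}),\qquad
\bar R(x)=\frac1{2J}\sum_{l=0}^{2J-1}\E R(x^{\theta_l}).
$$
By Fourier inversion, $w_j=\frac1{2J}\sum_l(-1)^l\theta_l^j$ is the probability that a simple random walk is congruent to $J$ modulo $2J$ at time $j$. Thus $w_j=0$ for $j<J$, and $w_{J^2}\geq c/J$.

Apply \eqref{eq:cube} to independent copies of $x^{\theta_l}$ and $y^{\theta_{l'}}$. Their normalized inner product has mean $\theta_l\theta_{l'}u$ and variance at most $1/n$. Replacing it by its mean changes the expectation by $O(n^{-1/(2p)})=O(\delta)$. Now sum with the weights $(-1)^{l+l'}/(2J)^2$. The squared norms cancel because $w_0=0$, and we find, also when $x=y$,
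$$
\frac{2\kappa}m\inr{\Psi(x),\Psi(y)}=\frac{2^{1-1/p}}J\sum_{j\geq J}\omega_jw_j^2u^j+O(\delta+\bar R(x)+\bar R(y)).
$$
As $\E\bar R(X)\le\delta$, at least half of the sign vectors have $\bar R(x)\le2\delta$. Among them, greedily select $e^{cn}$ vectors with $|u|\le1/2$ for every pair. This is possible because each choice excludes a fraction at most $2e^{-n/8}$ of the cube. For the selected vectors, the last display is $O(\delta)$ off the diagonal. On the diagonal it is at least $cJ^{-7}$, by the term $j=J^2$. After normalizing, \eqref{eq:alon} applies with $\alpha=CJ^7\delta$ and gives $d\geq cn/(\delta^2J^{15})$. Since $m\geq c\kappa d$, the theorem follows. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:D}}\label{sec:D}

It suffices to prove the following analogue of Theorem~\ref{thm:scale}. Combining it with Theorem~\ref{thm:bits}, as in the proof of Theorem~\ref{thm:B}, then gives the result, because $\kappa/\log(e\kappa)$ is increasing for $\kappa\geq1$.

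\begin{Theorem}\label{thm:scale2}
For $0<\delta\le c$ there are $n$ and a finite subset of $B_p^n$ on which every $\delta$-accurate cut measure has mass at least $\delta^{-1/(2p-1)}/\log^C(1/\delta)$.
\end{Theorem}

We work in $B=4B_p^n$. Radon measures of bounded mass on $\{0,1\}^B$ form a weak-$*$ compact set, and accuracy for one pair is a closed condition. It is therefore enough to bound the mass of a measure $\mu$ that is $\delta$-accurate on all of $B$. Every event below depends on finitely many points. By taking complements, we may assume that $0\notin S$ for every cut.

We first show that most cuts behave locally like half-spaces. The underlying idea, that cuts are nearly monotone along lines, is borrowed from the differentiation theory of maps into $L_1$ \cite{CKN,LR}.

\subsection{The height function of a cut}

If $z$ lies on the segment $[u,v]$, the cuts that separate $z$ from both endpoints have measure
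\begin{equation}\label{eq:line}
\tfrac12\big(D(u,z)+D(z,v)-D(u,v)\big)\le\tfrac32\delta.
\end{equation}
Suppose that $P,P'\subset B$ have intersecting convex hulls and that $|P|+|P'|\le4$. A common point of the hulls is reached from $P$ and from $P'$ using at most two segments in total. Consequently,
\begin{equation}\label{eq:radon}
\mu\{S:P\subset S,\ P'\cap S=\emptyset\}\le3\delta.
\end{equation}

Fix a coordinate $i$, and use the notation $(x,s)$ of Section~\ref{sec:scale}. Put $J=\lceil\log_2(1/\delta)\rceil$ and $\eps=J\delta$. Given a cut $S$ and a horizontal vector $x$, define the \emph{height} $h(x)$ as follows. If $(x,0)\notin S$ and $(x,1)\in S$, bisect $[0,1]$ a total of $J$ times. At each step keep the half whose lower end is outside $S$ and whose upper end is in $S$. Let $h(x)$ be the upper end of the last interval. In all other cases set $h(x)=\infty$.

\begin{Lemma}\label{lem:height}
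For a horizontal $x$ and $0\le s<s'\le1$, the events
$$
\{(x,s)\notin S,\ (x,s')\in S\}\qquad\text{and}\qquad\{s<h(x)\le s'\}
$$
differ by a set of measure $O(\eps)$.
\end{Lemma}

\begin{proof}
Let $P$ consist of $s$, $s'$, and the endpoints of all closed dyadic intervals of generation at most $J$ that contain $s$ or $s'$. Then $|P|=O(J)$. Sum $D$ over consecutive points of $\{x\}\times P$ and subtract its value at the two ends. This shows that the cuts whose indicator changes more than once along $\{x\}\times P$ have measure at most $|P|\delta$. Discard them. Also discard the cuts that separate the ends of a generation-$J$ interval containing $s$ or $s'$. These have measure $O(\delta)$.

For any remaining cut, either event forces $(x,0)\notin S$ and $(x,1)\in S$, so $\IND_S$ is nondecreasing along $\{x\}\times P$. The last interval of the bisection does not contain $s$. Let $u\in P$ be the midpoint used at the step where $s$ is dropped. If $s<u$, then $(x,u)\notin S$, whence $(x,s)\notin S$ and $s<h(x)$. If $s>u$, then $(x,u)\in S$, whence $(x,s)\in S$ and $s>h(x)$. Thus $(x,s)\in S$ exactly when $s\geq h(x)$. The same holds for $s'$.
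\end{proof}

Let $\cC=\{S:h(0)\in[1/4,1/2]\}$, and for $S\in\cC$ put $H(x)=h(x)-h(0)$.

\begin{Lemma}\label{lem:flat}
If $x$ is horizontal, $\|x\|_p\geq1$ and $C\eps^{1/p}\le\rho\le1/8$, then
$$
\mu\{S\in\cC:|H(x)|\le\rho\}\sim\rho^{p-1}.
$$
\end{Lemma}

\begin{proof}
Consider \eqref{eq:rect}. The event $\nabla(0)=-1$ has measure $O(\delta)$ by \eqref{eq:line}, because $0\notin S$. The event $\nabla(0)\nabla(x)=-1$ has measure $O(\delta)$ by \eqref{eq:radon}, because the diagonals of the rectangle cross. By \eqref{eq:excess} and Lemma~\ref{lem:height},
$$
\mu\{h(0),h(x)\in(s,s']\}\sim(s'-s)^p\qquad\text{whenever }s'-s\geq C\eps^{1/p}.
$$
For the lower bound, sum over disjoint intervals of length $\rho$ in $[1/4,1/2]$. For the upper bound, sum over the intervals $(j\rho,(j+2)\rho]\subset[0,1]$.
\end{proof}

\begin{Lemma}\label{lem:affine}
Let $Q\geq2$ and $0<\rho\le1/(16Q^2)$, and let all the vectors below be horizontal and fixed. Each of the following statements holds for all $S\in\cC$ outside a set of measure $O(Q^8\eps/\rho)$.
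\begin{description}
\item[$(a)$] Let $x=\sum_{j=1}^3\beta_jx_j$, where $\sum_j\beta_j=1$ and $\sum_j|\beta_j|\le Q$. If $|H(x_j)|\le Q\rho$ for all $j$, then $|H(x)-\sum_j\beta_jH(x_j)|\le\rho/Q$.
\item[$(b)$] Let $\|x-x'\|_p\le\delta$. If $|H(x)|\le Q\rho$, then $|H(x')-H(x)|\le\rho$.
\end{description}
\end{Lemma}

\begin{proof}
$(a)$ Put $\eta=\rho/Q^2$, and classify the cuts by the multiples $s_j$ of $\eta$ for which $h(x_j)\in(s_j,s_j+\eta]$. There are $O(\eta^{-1}(Q\rho/\eta)^2)=O(Q^8/\rho)$ relevant classes. Fix one. Let $(s_j^-,s_j^+)$ be $(s_j,s_j+\eta)$ if $\beta_j\geq0$, and $(s_j+\eta,s_j)$ otherwise. Set $s^\pm=\sum_j\beta_js_j^\pm$. The interval $[s^-,s^+]$ contains $\sum_j\beta_jh(x_j)$ and has length at most $\rho/Q$. All these numbers are within $2Q^2\rho$ of $h(0)$, so they lie in $[0,1]$.

By Lemma~\ref{lem:height}, apart from measure $O(\eps)$ the cuts in this class satisfy $(x_j,s_j)\notin S$ and $(x_j,s_j+\eta)\in S$. We have
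$$
(x,s^\pm)+\sum_{\beta_j<0}|\beta_j|(x_j,s_j^\pm)=\sum_{\beta_j\geq0}\beta_j(x_j,s_j^\pm),
$$
with equal total weights on the two sides. Hence \eqref{eq:radon} shows that, apart from measure $O(\delta)$, these cuts also satisfy $(x,s^+)\in S$ and $(x,s^-)\notin S$. One more application of Lemma~\ref{lem:height} gives $h(x)\in(s^-,s^+]$ outside measure $O(\eps)$. Sum over the classes.

$(b)$ Classify the cuts by the multiple $s$ of $\rho$ with $h(x)\in(s,s+\rho]$. At each of the two ends of this interval, the cuts that distinguish $x$ from $x'$ have measure at most $2\delta$. Applying Lemma~\ref{lem:height} twice gives $h(x')\in(s,s+\rho]$ outside measure $O(\eps)$. Sum over $s$.
\end{proof}

\subsection{Ruling out steep cuts}

In Section~\ref{sec:scale} we varied one coordinate of $X$ and used the linearity of $H$. Here linearity is available for only three vectors at a time, and its cost in Lemma~\ref{lem:affine} grows as $\rho$ decreases. We therefore build $X$ along a binary tree, in which small values of $\rho$ are needed at few vertices.

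\vskip0.2cm\noindent{\bf Parameters.}
For a large constant $C_0$ and a small constant $c_0$, put
$$
K=\lceil(C_0J^2)^{1/(2-p)}\rceil,\qquad\Theta=7KJ,\qquad Q=100KJ,
$$
and let $k=2^L$ be the largest power of two with
\begin{equation}\label{eq:k}
k^{2-1/p}\le\frac{c_0}{Q^{15}\delta}.
\end{equation}
For small $\delta$ we have $1\le L\le J$. Set $n=k+1$, $\gamma=2^{-1/p}$ and $\rho_l=\gamma^l/(16Q^2)$. Since $\rho_L=k^{-1/p}/(16Q^2)$, Lemma~\ref{lem:flat} applies at both $\rho_L$ and $25K\rho_L$.

Take a complete binary tree whose leaves, at level $0$, are the indices $j\neq i$. Its root $o$ is at level $L$. Give the vertices $v\neq o$ independent weights $t_v$, uniform on the finite grid
$$
\big[1,1+\tfrac1J\big]\cap\big(1+\tfrac{2^{-J}}{2KJ}\mathbb Z\big).
$$
At the leaf $j$ put the vector $e_j$. At a vertex $u$ with children $v,v'$ put
$$
x_u=\gamma(t_vx_v+t_{v'}x_{v'}).
$$
The two summands have disjoint supports, so $1\le\|x_u\|_p\le(1+1/J)^L\le3$. For $v$ at level $l$ and $S\in\cC$, define $b_v=b_v(t)=H(x_v)/\rho_l$, which may be infinite.

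\vskip0.2cm\noindent{\bf Regular pairs.}
Let $v\neq o$ have parent $u$ and sibling $v'$. For $0\le j\le J$ put $\Delta_j=\pm2^{-j}/(2KJ)$, with the sign pointing from $t_v$ to the farther end of the grid (positive in a tie). Then $t_v+q\Delta_j$ stays in the grid for all integers $1\le q\le K$. When $b_u$ is finite, let $\varphi(\Delta)$ be the change in $b_u$ caused by adding $\Delta$ to $t_v$. Call $(S,t)$ \emph{regular} if the following hold for every $v\neq o$.
\begin{description}
\item[(R1)] If $|b_v|,|b_{v'}|\le Q$, then $|b_u-t_vb_v-t_{v'}b_{v'}|\le2/Q$.
\item[(R2)] If $|b_u|\le\Theta$ and $|\varphi(\Delta_j)|\le7$, then $|\varphi(q\Delta_j)-q\varphi(\Delta_j)|\le1/Q$ for $1\le q\le K$.
\item[(R3)] If $|b_u|\le\Theta$ and $|\varphi(\Delta_0)|\le3$, then $|b_v|\le\Theta$.
\item[(R4)] If $|b_u|\le\Theta$, then $|\varphi(\Delta_J)|\le1$.
\end{description}
Each of these is an instance of Lemma~\ref{lem:affine}. To see this, let $v$ have level $l$ and write $x_u(\Delta)=x_u+\gamma\Delta x_v$. For (R1), take $\rho=\rho_l$ and express $x_u$ as an affine combination of $x_v$, $x_{v'}$ and $0$. For the other three take $\rho=\rho_{l+1}$. Conditions (R2) and (R3) come from the affine combinations
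$$
x_u(q\Delta_j)=qx_u(\Delta_j)-(q-1)x_u,\qquad x_v=0+\frac{x_u(\Delta_0)-x_u}{\gamma\Delta_0}.
$$
The second gives $|b_v|\le3/|\Delta_0|+1\le\Theta$. Condition (R4) follows from part $(b)$ of the lemma.

There are $O(JK)$ instances per vertex and $k2^{-l}$ vertices at level $l$. As $2\gamma\geq1$, the irregular pairs have $\mu\otimes\PP$ measure
\begin{equation}\label{eq:E}
E\le C\sum_{l<L}k2^{-l}JK\,\frac{Q^8\eps}{\rho_{l+1}}\le CQ^{13}k\delta\le Cc_0\rho_L^{p-1},
\end{equation}
where the last step uses \eqref{eq:k}.

\vskip0.2cm\noindent{\bf Moving one weight.}
Call a vertex \emph{steep} if $|b_v|>\Theta$. Suppose that $(S,t)$ is regular, that $|b_o|\le1$, and that some vertex is steep. Let $l<L$ be the highest level containing a steep vertex. Let $v$ be the leftmost steep vertex on that level, and let $u$ be its parent.

By (R3) and (R4), $|\varphi(\Delta_0)|>3\geq|\varphi(\Delta_J)|$. Take the least $j$ with $|\varphi(\Delta_{j+1})|\le3$, and put $\Delta=\Delta_j$. Condition (R2) with $q=2$ gives $3<|\varphi(\Delta)|\le7$. Applying (R2) again,
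\begin{equation}\label{eq:move}
3-1/Q\le|\varphi(q\Delta)|\le8K\qquad\text{for }1\le q\le K.
\end{equation}

\begin{Lemma}\label{lem:move}
In this situation, let $t'$ be obtained from $t$ by adding $q\Delta$ to $t_v$, where $1\le q\le K$. If $(S,t')$ is regular, then $1<|b_o(t')|\le25K$.
\end{Lemma}

\begin{proof}
Let $u=u_1,\dots,u_r=o$ be the path to the root, and put $d_s=b_{u_s}(t')-b_{u_s}(t)$. For the weights $t$, the vertices of the path and their siblings are not steep. The values at those siblings are the same for $t$ and $t'$. As long as $|b_{u_s}(t')|\le Q$, condition (R1) for $t$ and for $t'$ gives
$$
|d_{s+1}-t_{u_s}d_s|\le4/Q.
$$
Starting from \eqref{eq:move}, induction yields $|d_s|\le e(8K+4J/Q)\le24K$. In particular, $|b_{u_s}(t')|\le\Theta+24K\le Q$ all along the path. Since all weights are at least $1$, we also have $|d_r|\geq3-(1+4J)/Q>2$. Now use $|b_o(t)|\le1$.
\end{proof}

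\begin{proof}[Proof of Theorem~\ref{thm:scale2}]
Fix $S\in\cC$, a level $l$ and a signed step $\Delta$. Let $\mathcal A$ be the set of $t$ for which the situation above occurs with these $l$ and $\Delta$.

The leftmost steep vertex $v(t)$ on level $l$ depends only on the weights at levels below $l$. So the map $U$ that adds $\Delta$ to $t_{v(t)}$ does not change $v(t)$, and it is injective on its domain. The sets $U^q\mathcal A$, $1\le q\le K$, therefore all have probability $\PP(\mathcal A)$. They are also disjoint. Otherwise $U^qt\in\mathcal A$ for some $t\in\mathcal A$ and $1\le q<K$, which contradicts the lower bound in Lemma~\ref{lem:move}. The upper bound in that lemma now gives
$$
K\,\PP(\mathcal A)\le\PP(|b_o|\le25K)+\PP((S,t)\text{ is irregular}).
$$

Let $\mathcal F_i$ be the set of cuts in $\cC$ with no steep leaf. This set does not depend on $t$. Sum the last inequality over the at most $2J^2$ choices of $(l,\Delta)$, and integrate over $\cC$. Applying Lemma~\ref{lem:flat} to $x_o$ for each fixed $t$, we obtain
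$$
c\rho_L^{p-1}\le\int_\cC\PP(|b_o|\le1)\,d\mu\le\mu(\mathcal F_i)+E+\frac{2J^2}K\Big(C(K\rho_L)^{p-1}+E\Big).
$$
Here $J^2K^{p-2}\le1/C_0$. If $C_0$ is large and $c_0$ is small, \eqref{eq:E} implies $\mu(\mathcal F_i)\geq c\rho_L^{p-1}/2$.

A cut in $\mathcal F_i$ has finite height at $0$, so it contains $e_i$. It also has finite height at each $e_j$ with $j\neq i$, so it contains none of those vectors. Hence $\mathcal F_1,\dots,\mathcal F_{k+1}$ are disjoint, and the mass of $\mu$ is at least
$$
ck\rho_L^{p-1}\geq\frac{ck^{1/p}}{Q^2}\geq\frac{\delta^{-1/(2p-1)}}{\log^C(1/\delta)},
$$
by the choice of $k$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:tail}}\label{app}

Let $|\cdot|$ be the maximum norm on $\R^2$. The vector $Z=(\inr{a,x},\inr{a,y})$ is symmetric and infinitely divisible, with no gaussian part. Its L\'evy measure $\Lambda$ is the sum over $j$ of the images of $p|s|^{-1-p}ds$ under $s\mapsto s(x_j,y_j)$. In particular, $\Lambda\{|z|>s\}\le4s^{-p}$.

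Let $\phi$ be either the maximum or the minimum of the two coordinates. By homogeneity, $\Lambda\{\phi\geq s\}=c_\phi s^{-p}$ for $s>0$. A coordinatewise computation gives $c_\phi\le2$ and $c_{\max}-c_{\min}=\Gamma(x,y)$. Since $q_t=\PP(\max Z\geq t)-\PP(\min Z\geq t)$, it suffices to compare $\PP(\phi(Z)\geq t)$ with $c_\phi t^{-p}$.

Write $Z=Y+W$, where $W$ is the compound Poisson sum of the jumps with $|z|>t/4$, and $Y$ is independent of $W$. The number of those jumps has mean $\theta\le Ct^{-p}$. Choose $u$ so that $e^{ut/4}=t^p$. For each coordinate $Y_l$,
$$
\log\E e^{uY_l}=\int_{|z|\le t/4}(\cosh(uz_l)-1)\,d\Lambda\le\frac{16e^{ut/4}}{t^2}\int_{|z|\le t/4}|z|^2\,d\Lambda\le C.
$$
By symmetry and Markov's inequality, $\PP(|Y|>t/2)\le Ct^{-2p}$. Two or more large jumps also occur with probability $O(t^{-2p})$. If there is no large jump and $|Y|\le t/2$, then $\phi(Z)<t$. Thus
$$
\PP(\phi(Z)\geq t)=e^{-\theta}\,\E\Big[\IND_{\{|Y|\le t/2\}}\,\Lambda\{z:|z|>t/4,\ \phi(z+Y)\geq t\}\Big]+O(t^{-2p}).
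$$
As $\phi$ is $1$-Lipschitz, the measure inside the expectation lies between $c_\phi(t+|Y|)^{-p}$ and $c_\phi(t-|Y|)^{-p}$. It follows that
$$
|\PP(\phi(Z)\geq t)-c_\phi t^{-p}|\le Ct^{-p-1}\,\E\min\{|Y|,t\}+Ct^{-2p}.
$$
Finally, $\E\min\{|Y|,t\}\le\E\min\{|Z|,t\}+t\theta$ and $\PP(|Z|>s)\le Cs^{-p}$. The expectation is therefore $O(1)$ for $p>1$ and $O(\log t)$ for $p=1$. Since $2p\geq p+1$, the lemma follows. \qed

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Problems and results in extremal combinatorics I. \emph{Discrete Math.} 273 (2003), 31--53.
\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS} 2017.
\bibitem{Amb} R. V. Ambartzumian. \emph{Combinatorial Integral Geometry}. Wiley, 1982.
\bibitem{BG} Y. Bartal and L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications. arXiv:1408.1789.
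\bibitem{CKN} J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. \emph{Acta Math.} 207 (2011), 291--373.
\bibitem{DL} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM J. Math. Data Sci.} 4 (2022), 1396--1419. Numbering as in arXiv:2201.05204.
\bibitem{DS} S. Dirksen and N. Q. D. Strachan. A resolution of the Gaussian hyperplane tessellation conjecture on the sphere. arXiv:2508.05194.
\bibitem{Esk} A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. arXiv:2109.06602.
\bibitem{Ind} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53 (2006), 307--323.
\bibitem{IW} P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. arXiv:2110.03152.
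\bibitem{KOR} E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30 (2000), 457--474.
\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS} 2017.
\bibitem{LR} J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.} 43 (2010), 346--362.
\bibitem{LSH} P. Li, G. Samorodnitsky and J. Hopcroft. Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009.
\bibitem{LLS} Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62 (2001), 516--527.
\bibitem{PV} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.} 51 (2014), 438--461.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
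\end{thebibliography}

\end{document}
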